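# A Short Proof of Finite Convergence for the Relaxation Method with Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of finite convergence for both versions, out-of-kilter and ε-complementary slackness, of the relaxation method of Tseng and Bertsekas. We assume a feasible linear program with finite bounds and their priority rule for pivots, but no nondegeneracy. The number of dual descents is always finite. Termination also requires a condition on the initial tableaus, which holds for the standard choice and is necessary as well as sufficient. An example shows that the original statement, which omits this condition, can fail.

## 1. Introduction

We are concerned with the linear program

$$\text{minimize } a^Tx \quad\text{subject to}\quad Ex=0,\quad Dx=b,\quad l\le x\le c, \tag{P}$$

where $E$ is $n\times m$ and $D$ is $n'\times m$. The equations $Dx=b$ are the side constraints. Our only hypothesis on the data is the following.

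**Assumption A:** (P) is feasible, and $l$ and $c$ are finite.

The relaxation method of Tseng and Bertsekas [6] keeps the side constraints satisfied and attaches prices to the equations $Ex=0$. Each iteration runs Rockafellar's painted index algorithm [3] and then improves either the prices or the primal vector. The main results of [6], its Propositions 4 and 5, assert that either of two modifications makes the method finite, given a priority rule for pivots. The proofs import a theorem on primal steps from [5]. They add two further finiteness arguments for the out-of-kilter modification, and a parametric analysis of the Lagrangian subproblem for the other.

We prove both results from linear algebra and linear programming duality, with two main simplifications.

1. A single weighted sum of deficits is monotone and, at the relevant moments, lies in a finite set. This controls both consecutive primal steps and the alternation of primal and dual steps.
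2. The progress of an ε-descent is bounded by moving the multipliers of the side constraints along the tableau row, without reoptimizing them. One inequality then replaces Appendices A and C of [6], and the nondegeneracy hypothesis of [6] (its Assumption B) is not needed.

One correction is unavoidable. In [6], an iteration that follows a primal step may start from any tableau with the lever in row position. With this much freedom Propositions 2, 4 and 5 of [6] are false, as our Appendix A shows. We prove termination under Condition S of §5. This condition holds for the initial tableau singled out in [6, §3]. It also holds in every terminating run, so our results cover every run for which the original claims are true.

Several ideas come from earlier work. Proposition 1 is Bland's argument [2], included for completeness. Giving priority to green indexes, and showing that a monotone quantity prevents a tableau from recurring, go back to Rockafellar [3]. Proposition 3 shortens the argument of [6, Appendix B], and Proposition 6 is the error bound of [6]. The use of ε-complementary slackness to force a fixed improvement per descent comes from [1] and [5]. It is developed in [7] and in Tseng's decomposition method [4], which allows inexact subproblem solutions. Our account of [4], [5] and [7] rests on their abstracts and on [6], and no proof below relies on them.

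In §2 we introduce the dual functional, and in §3 the painted index algorithm. The method is stated in §4 and its convergence is proved in §5. We conclude in §6.

## 2. The Dual Functional and Complementary Slackness

For a price vector $p$ and side multipliers $\phi$, let $t=E^Tp+D^T\phi$ be the tension vector, and put

$$Q(p,\phi)=\max_{l\le\xi\le c}(t-a)^T\xi-\phi^Tb,\qquad q(p)=\min_\phi Q(p,\phi). \tag{1}$$

If $l\le x\le c$ and $Dx=b$, then

$$Q(p,\phi)\ge (E^Tp-a)^Tx. \tag{2}$$

In particular $Q\ge -a^Tx^*$, where $x^*$ solves (P). Since $Q$ is convex, piecewise linear and bounded below, it attains its minimum on every nonempty polyhedron. The dual problem is to minimize $q$.

For $\varepsilon\ge0$, let $X_\varepsilon(t)$ be the face of the box $[l,c]$ on which

$$\xi_j=l_j \ \text{ if } t_j<a_j-\varepsilon,\qquad \xi_j=c_j \ \text{ if } t_j>a_j+\varepsilon .$$

Thus $X_0(t)$ is the set of maximizers in (1). We say that $(x,p,\phi)$ satisfies *ε-complementary slackness* (ε-CS) if $\phi$ minimizes $Q(p,\cdot)$, $x\in X_\varepsilon(t)$ and $Dx=b$.

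By linear programming duality, every minimizing $\phi$ admits such an $x$, even for $\varepsilon=0$. Conversely, if $x\in X_0(t)$ and $Dx=b$, then (2) is an equality, so

$$\phi\text{ minimizes }Q(p,\cdot)\quad\text{and}\quad q(p)=(E^Tp-a)^Tx. \tag{3}$$

Under Assumption B of [6] the minimizer is unique and is the vector called $\phi(p)$ there. We allow any minimizer. The components of $d=Ex$ are called *deficits*.

## 3. Tableau Directions and the Painted Index Algorithm

Let the disjoint sets $I$, $K$, $J$ index the rows of $E$, the rows of $D$, and the variables. The subspaces

$$L=\{(w,y,z): w=Ez,\ y=Dz\},\qquad L^\perp=\{(u,\pi,-v): v=E^Tu+D^T\pi\}$$

have coordinates indexed by $I\cup K\cup J$. A *basis* is a set of indexes whose coordinates the equations of $L$ express uniquely in terms of the others. These expressions form its *Tucker tableau*. A vector of $L$ is specified by arbitrary nonbasic coordinates, and a vector of $L^\perp$ by arbitrary basic coordinates. The *standard basis* $I\cup K$ has tableau $\begin{bmatrix}E\\D\end{bmatrix}$.

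Given a triple satisfying ε-CS, assign to each index $h$ a cone $T_h$ of permitted changes:

- for $i\in I$, $T_i$ consists of the nonnegative multiples of $-d_i$;
- for $k\in K$, $T_k=\{0\}$;
- for $j\in J$, $T_j$ consists of the directions in which $x_j$ can move within $X_\varepsilon(t)$.

The index is *green*, *black*, *white* or *red* according as its cone is $\mathbb R$, $[0,\infty)$, $(-\infty,0]$ or $\{0\}$. The green indexes are exactly the $j\in J$ with $l_j<x_j<c_j$.

Choose a *lever* $s\in I$ with $d_s\ne0$, and a basis containing $s$. The *lever row* is the vector $R=(u,\pi,-v)\in L^\perp$ that has $u_s=\operatorname{sign}d_s$ and vanishes at the other basic indexes. An index $k$ is *eligible* if $0\ne R_k\in T_k$. An eligible index is nonbasic and not red, and

$$h\text{ is not eligible}\iff R_h\tau\le0\ \text{ for all }\tau\in T_h. \tag{4}$$

The *column* of an eligible $k$ is the vector $Z=(w,y,z)\in L$ that has $Z_k=R_k$ and vanishes at the other nonbasic indexes. Orthogonality gives $u_sw_s=-R_k^2$, so

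$$w_sd_s<0. \tag{5}$$

An index $h$ *blocks* $Z$ if $Z_h\notin T_h$. A blocking index is basic, not green, and different from $s$.

When $k$ is green, one may instead use the stricter test under which every nongreen $h\neq s$ with $Z_h\ne0$ blocks. Our proofs hold under either convention.

**Painted Index Algorithm**

Fix a total priority order on the indexes, and repeat the following steps.

1. If no index is eligible, stop. The lever row is then called *compatible*.
2. Select the eligible index $k$ of highest priority. If nothing blocks its column, stop. The column is then called *compatible*.
3. Pivot: $k$ enters the basis, and the blocking index of highest priority leaves.

**Proposition 1** The painted index algorithm stops.

**Proof:** Otherwise some basis recurs. Let $F$ be the set of indexes pivoted between its two occurrences. Each of them both enters and leaves, so none is green. Let $k$ have the lowest priority in $F$. Let $R$ be the lever row when $k$ enters, and $Z$ the column when $k$ leaves.

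Then $R_kZ_k<0$, and $R_sZ_s<0$ by (5). Any other $h\in F$ is not eligible for $R$ and does not block $Z$, so $R_hZ_h\le0$ by (4). An index $h\notin F\cup\{s\}$ is either always basic, giving $R_h=0$, or always nonbasic, giving $Z_h=0$. Hence $R^TZ<0$, contrary to orthogonality. Q.E.D.

There are finitely many lever rows and columns over all bases, levers and signs. In particular, the set

$$\Gamma=\{v^T\xi-\pi^Tb:\ (u,\pi,-v)\text{ a lever row},\ \xi\text{ a vertex of }[l,c]\}$$

is finite. Since $Dx=b$, every lever row satisfies

$$u^Td=v^Tx-\pi^Tb. \tag{6}$$

The descent test of [6] uses the quantity

$$C^\varepsilon(u,\pi,p)=\min_{\xi\in X_\varepsilon(t)}v^T\xi-\pi^Tb, \tag{7}$$

which belongs to $\Gamma$. If the row is compatible, then (4) shows that $x$ attains this minimum and that $u_id_i\ge0$ for all $i$. In that case

$$C^\varepsilon(u,\pi,p)=u^Td\ge|d_s|>0. \tag{8}$$

## 4. The Relaxation Method

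The method starts from any triple satisfying ε-CS. In the *out-of-kilter version* $\varepsilon=0$, and in the *ε-CS version* $\varepsilon$ is a fixed positive number. Priorities may change between iterations, but they always obey the rule of [6].

**Priority Rule:** Green indexes come first, followed by the black and white indexes of $I\setminus\{s\}$. The lever comes last.

**Relaxation Iteration**

**Step 1** If $d=0$, terminate. Otherwise choose a lever and a basis containing it. In the out-of-kilter version, an iteration that follows a descent keeps the previous lever and final basis.

**Step 2** Run the painted index algorithm. In the ε-CS version, go to Step 4a as soon as the lever row has $C^\varepsilon(u,\pi,p)>0$. In the out-of-kilter version, go to Step 4b if the lever row becomes compatible. If a compatible column $(w,y,z)$ is found, go to Step 3.

**Step 3 (Rectification)** Replace $x$ by $x+\mu z$, where $\mu$ is the largest stepsize that keeps $x$ in $[l,c]$ and carries no deficit past zero.

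**Step 4a (ε-CS descent)** Replace $p$ by a minimizer of $q$ on the ray $\{p-\lambda u:\lambda\ge0\}$. Choose new $\phi$ and $x$ satisfying ε-CS.

**Step 4b (Out-of-kilter descent)** Keep $x$, and replace $(p,\phi)$ by $(p,\phi)-\alpha(u,\pi)$, where

$$\alpha=\min\{(t_j-a_j)/v_j:\ (t_j-a_j)v_j>0\}. \tag{9}$$

**Validity of the Iteration**

By Proposition 1 and (8), Step 2 always leads to one of the later steps.

In Step 3, every coordinate of the column lies in its cone. With (5), this gives $0<\mu<\infty$ and shows that ε-CS is preserved. No $|d_i|$ increases, and $|d_s|$ strictly decreases. By maximality of $\mu$, either a nonzero deficit becomes zero or a moving variable reaches a bound.

Step 4a is possible by §2.

For Step 4b, let $0\le\lambda\le\alpha$, with $\alpha=\infty$ if the set in (9) is empty. Replacing $t$ by $t-\lambda v$ reverses the sign of no nonzero $t_j-a_j$. If $t_j=a_j$, compatibility gives $x_j=l_j$ when $v_j>0$ and $x_j=c_j$ when $v_j<0$. Hence $x\in X_0(t-\lambda v)$. By (3), complementary slackness is preserved and $q(p-\lambda u)=q(p)-\lambda u^Td$. Since $q$ is bounded below, (8) forces $\alpha<\infty$.

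## 5. Finite Convergence

We treat the rectifications first, for both versions at once. Call a rectification *irregular* if it directly follows another rectification and moves a variable that was both basic and at a bound when the iteration began.

**Condition S:** Only finitely many rectifications are irregular.

No rectification is irregular if the standard basis is used whenever Step 1 leaves a choice. The same is true if the initial bases merely contain no variable at a bound. On the other hand, every terminating run satisfies Condition S trivially.

Call a lever row *settled* if no green index and no index of $I$ is eligible. This property depends only on the row and on $x$. Compatible rows are settled. By the Priority Rule, so is any row at which a black or white index of $J$ is selected.

**Proposition 2** Consider a sequence of consecutive iterations in which $x$ is changed only by rectifications.

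(a) Only finitely many of the rectifying iterations encounter a settled row.

(b) If all the iterations are rectifications and Condition S holds, the sequence is finite.

**Proof:** (a) Suppose a rectifying iteration encounters the settled row $R=(u,\pi,-v)$. Then $u_id_i\ge0$ for all $i$, and $v_j=0$ unless $x_j$ is at a bound. By (6),

$$\sum_{i\in I}|u_i|\,|d_i|=v^Tx-\pi^Tb\in\Gamma .$$

For fixed $R$, the left side never increases along the sequence. It strictly decreases in this iteration, because $|u_s|=1$. So $R$ occurs as a settled row in at most $|\Gamma|$ rectifying iterations, and there are finitely many rows.

(b) Suppose the sequence is infinite. From some point on, no row is settled and no rectification is irregular. A variable at a bound is then never selected, so it could move only by being basic from the start of the iteration, which would make the step irregular. Thus variables at bounds stay there, and zero deficits stay zero. Each rectification enlarges one of these two sets, which can happen at most $m+n$ times. Q.E.D.

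It remains to show that each version performs finitely many descents.

### 5.1. The Out-of-Kilter Version

**Proposition 3** The out-of-kilter version cannot perform infinitely many consecutive descents.

**Proof:** Suppose it does. Then $x$, $s$ and the colours in $I\cup K$ are fixed, and the basis changes only by pivots. Each descent subtracts a positive multiple of a compatible row from $P=(p,\phi,-t)\in L^\perp$. So neither $P_h$ nor the colour of $h$ changes while $h\ne s$ is basic. Since red indexes never enter, a red basic index $h$ has been basic from the start and has its initial value of $P_h$.

Suppose indexes of $J$ leave the basis infinitely often. Then this happens in two different iterations with the same column $Z$ and the same colours. Let $\Delta$ be the earlier value of $P$ minus the later one. It is a nonempty positive combination of compatible rows. Consider any $h$ with $Z_h\ne0$.

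- If $h$ is red, it is basic at both times, so $\Delta_h=0$.
- If $h\in J$ is not red, then $t_h=a_h$ at both times, so $\Delta_h=0$.
- If $h\in I$ is not red, then $Z_h\in T_h$. For $h=s$ this is (5), and otherwise it holds because $h$ outranks the leaving index. So $\Delta_hZ_h\le0$ by (4), and the inequality is strict for $h=s$.

This gives $\Delta^TZ<0$, contrary to orthogonality.

Hence indexes of $J$ eventually stop leaving, and therefore stop entering. Each iteration begins with the previous compatible row, for which only indexes of $J$ can have become eligible. So eventually there are no pivots at all, and $t$ advances along a fixed ray with direction $-v$. By (9), each step ends at a new point where $t_j=a_j$ for some $j$ with $v_j\ne0$. The ray has at most $m$ such points, a contradiction. Q.E.D.

**Proposition 4** Under Assumption A and the Priority Rule, the out-of-kilter version performs finitely many descents. It terminates if and only if Condition S holds, and its final $x$ and $p$ are then primal and dual optimal.

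**Proof:** Descents do not change $x$, so Proposition 2(a) applies to the entire run. An iteration that follows a descent begins with a settled row. Therefore only finitely many rectifications directly follow a descent, and by Proposition 3 there are finitely many descents.

Under Condition S, termination follows from Proposition 2(b). The converse is trivial. At termination $x$ is feasible and $q(p)=-a^Tx$ by (3), so both vectors are optimal by (2). Q.E.D.

### 5.2. The ε-CS Version

**Lemma 1** Let $\phi$ minimize $Q(p,\cdot)$ and let $v=E^Tu+D^T\pi$. If $\lambda\ge0$ and $\lambda\|v\|_\infty\le\varepsilon$, then

$$q(p-\lambda u)\le q(p)-\lambda\,C^\varepsilon(u,\pi,p).$$

**Proof:** Take $\xi\in X_0(t-\lambda v)$. No tension has moved by more than $\varepsilon$, so $\xi\in X_\varepsilon(t)$. By (1) and (7),

$$\begin{aligned}
q(p-\lambda u)&\le Q(p-\lambda u,\phi-\lambda\pi)\\
&=\big[(t-a)^T\xi-\phi^Tb\big]-\lambda\big[v^T\xi-\pi^Tb\big]\\
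&\le q(p)-\lambda\,C^\varepsilon(u,\pi,p).
\end{aligned}$$

Q.E.D.

**Proposition 5** Under Assumption A and the Priority Rule, the ε-CS version with any fixed $\varepsilon>0$ performs finitely many descents. It terminates if and only if Condition S holds, and its final triple then satisfies ε-CS and $Ex=0$.

**Proof:** Let $M>0$ bound $\|v\|_\infty$ over all lever rows. At a descent, $C^\varepsilon$ is a positive element of the finite set $\Gamma$, so it is at least the smallest such element $\gamma$. By Lemma 1 with $\lambda=\varepsilon/M$, each descent lowers $q$ by at least $\varepsilon\gamma/M$. Rectifications leave $q$ unchanged and $q$ is bounded below, so there are finitely many descents.

Under Condition S, termination follows from Proposition 2(b). The converse is trivial. The iterations preserve ε-CS and stop only when $Ex=0$. Q.E.D.

The accuracy of the final triple is given by the following bound.

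**Proposition 6** If $(x,p,\phi)$ satisfies ε-CS and $Ex=0$, then

$$0\le a^Tx+q(p)\le\varepsilon\sum_{j}(c_j-l_j).$$

**Proof:** Since $t^Tx=\phi^Tb$, equation (1) gives

$$a^Tx+q(p)=\sum_j\ \max_{l_j\le\xi_j\le c_j}(t_j-a_j)(\xi_j-x_j).$$

The $j$th term is zero if $|t_j-a_j|>\varepsilon$. Otherwise it lies between $0$ and $\varepsilon(c_j-l_j)$. Q.E.D.

## 6. Conclusion

For a feasible program with finite bounds, and under the Priority Rule, both versions of the method perform finitely many dual descents whatever initial tableaus are used. The only way to run forever is through infinitely many irregular rectifications.

This is easy to prevent without returning to the standard basis. Before an iteration that follows a rectification, exchange each basic variable that is at a bound for a nonbasic index of $I\cup K$. Such an exchange is always possible because $I\cup K$ is a basis. At most $n+n'$ pivots are needed, and the lever stays basic.

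## Appendix A

We show that Condition S cannot be omitted from either version. Fix $\varepsilon\ge0$ and consider the problem

$$\begin{aligned}
\text{minimize}\quad &(1+\varepsilon)x_5\\
\text{subject to}\quad &Ex=(x_1-x_5,\ x_1-x_5,\ x_2-x_5,\ x_2-x_5)=0,\\
&Dx=(2x_1-x_2-x_3,\ -x_1+2x_2-x_4)=0,\\
&-1\le x_1,x_2\le4,\qquad 0\le x_3,x_4\le3,\qquad -1\le x_5\le0 .
\end{aligned}$$

The point $x=0$ is feasible. The side constraints give $x_1=(2x_3+x_4)/3$ and $x_2=(x_3+2x_4)/3$, so the bounds on $x_1$ and $x_2$ are never attained. Thus $D$ has full row rank, and every vertex of $\{x: Dx=0,\ l\le x\le c\}$ attains exactly $3=m-n'$ bounds. Both assumptions of [6] therefore hold.

Start from $p=0$, $\phi=0$ and

$$x(\theta)=(2\theta,\ \theta,\ 3\theta,\ 0,\ -1),\qquad 0<\theta<1.$$

By (3), this triple satisfies ε-CS. Name the indexes by their coordinates in $L$. Then $w_1,\dots,w_4$ are white, $z_1,z_2,z_3$ are green, $z_4$ is black, and $y_1,y_2,z_5$ are red. In every iteration use the tableau

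$$\begin{aligned}
w_1&=w_2, & z_1&=w_2+z_5, & z_3&=2w_2-w_4+z_5-y_1,\\
w_3&=w_4, & z_2&=w_4+z_5, & z_4&=-w_2+2w_4+z_5-y_2 .
\end{aligned}$$

Take $w_1$ as the lever. Its row has $u=(1,-1,0,0)$, $\pi=0$ and $v=0$. Thus $C^\varepsilon=0$ and $q$ is constant along $u$, so no descent occurs. The only eligible index is $w_2$. Its column has

$$w=(-1,-1,0,0),\qquad y=0,\qquad z=(-1,0,-2,1,0),$$

and is compatible. The stepsize is $\mu=3\theta/2$, which leads to

$$x=(\theta/2,\ \theta,\ 0,\ 3\theta/2,\ -1).$$

This is $x(\theta/2)$ with $x_1,x_2$ interchanged and $x_3,x_4$ interchanged. By symmetry, the next iteration, with lever $w_3$, leads to $x(\theta/4)$.

The two steps repeat forever, and all four deficits converge to $1$. The lever always has the largest deficit. No choice depends on the priorities, and no descent occurs, so the run obeys every rule of [6] under either modification. Every rectification after the first is irregular.
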